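# Privacy-Aware MMSE Estimation with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which additive noises can give strong estimation privacy when the disclosed real variable $Y$ is only known to have finite variance $\sigma^2$. For every noise with finite mean, we construct a source whose maximal correlation with the private variable is not reduced at any noise level. This disproves a bound stated by Asoodeh, Alajaji and Linder for Gaussian noise. In contrast, Cauchy noise of scale $\gamma$ leaves every square-integrable function of $Y$ with a normalized minimum mean-squared error (MMSE) of at least $\gamma/\sqrt{\gamma^2+\sigma^2}$. This is a case of a sharp inequality for any number of uncorrelated functions. In the high privacy limit, we find the first-order utility of the Cauchy filter for every such source. We also show that its spread, measured by a robust scale parameter, is asymptotically the least among additive noises that protect all these sources. Finally, for data in $\mathbb R^d$ with bounded $p$-th moment, the infimum over all noises of the worst-case contraction coefficient of mutual information is $\min\{1,d/p\}$.

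## I. Introduction and Preliminaries

Alice holds a measurement $Y$ that Bob would like to estimate. It is correlated with a variable $X$ that she must protect. She therefore sends him
$$Z_\gamma=Y+\gamma N,$$
where the noise $N$ is independent of $(X,Y)$. She hopes that, for $\gamma$ large enough, no function of $X$ can be estimated well from $Z_\gamma$. This paper examines when that hope is justified.

We use the framework of Asoodeh, Alajaji and Linder [1]. Until Section IV, $Y$ is real and $\sigma^2:=\mathsf{var}(Y)\in(0,\infty)$. For a non-constant $U\in L^2$, let $\mathsf{mmse}(U|Z):=\mathbb E[\mathsf{var}(U|Z)]$. The correlation ratio and the maximal correlation [13] are given by
$$\eta_Z^2(U):=1-\frac{\mathsf{mmse}(U|Z)}{\mathsf{var}(U)},\qquad \rho_m^2(X;Z):=\sup_f\eta_Z^2(f(X)).$$
Maximal correlation is symmetric and obeys the data processing inequality. The release $Z$ has *$\varepsilon$-strong estimation privacy* if $\rho_m^2(X;Z)\le\varepsilon$. The resulting estimation noise to signal ratio is
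$$\mathsf{sENSR}^N_\varepsilon(X;Y):=\inf\left\{\frac{\mathsf{mmse}(Y|Z_\gamma)}{\mathsf{var}(Y)}:\ \gamma\ge0,\ \rho_m^2(X;Z_\gamma)\le\varepsilon\right\}.$$
For Gaussian $N$, absolutely continuous $(X,Y)$ and $\varepsilon\le\rho_m^2(X;Y)$, it is stated in [1, Lemma 4] that
$$\mathsf{sENSR}^N_\varepsilon(X;Y)\le1-\frac{\varepsilon}{\rho_m^2(X;Y)}.\tag{1}$$

Later guarantees for Gaussian noise assume more about the source. The upper bound in [2] is for Gaussian $Y$. Klartag and Ordentlich [6] proved that $\rho_m^2(Y;Z_\gamma)\le C_P/(C_P+\gamma^2)$, where $C_P$ is the Poincaré constant of $Y$. This constant is infinite for discrete or heavy-tailed sources. Polyanskiy and Wu [12] showed that a moment constraint alone gives no linear contraction in the Gaussian channel. For general noise and moment-constrained inputs, Calmon, Polyanskiy and Wu [4] obtained nonlinear contraction of mutual information, with a factor that tends to one as the information vanishes. Cauchy noise has been used in differential privacy [10], and the capacity of the power-constrained Cauchy channel is studied in [11].

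Our main result is that, for standard Cauchy noise, the variance alone is enough:
$$\sum_{i}\left[\left(\frac{\mathsf{var}(f_i(Y))}{\mathsf{mmse}(f_i(Y)|Z_\gamma)}\right)^2-1\right]\le\frac{\sigma^2}{\gamma^2}$$
for all uncorrelated, non-constant $f_i(Y)\in L^2$. The inequality is sharp for every number of functions. It implies that, with Cauchy noise, (1) holds to first order in $\varepsilon$ for each finite-variance source.

We then prove three converses. First, every noise with finite mean fails at all scales on some finite-variance source, so (1) is false as stated. Second, for small $\varepsilon$, no noise that protects all sources of variance at most $\sigma^2$ can undercut the spread of Cauchy noise by more than $5\sigma$. Third, no noise contracts mutual information by a factor below $1/2$ for all sources with a given second moment bound, and $1/2$ can be approached. All three use inputs with rare, distant values, a device we take from [12] and [4, Remark 2]. They concern additive filters only: the erasure filter of [1] always attains the right side of (1).

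Section II treats Cauchy noise. Section III contains the first two converses. Section IV treats vector data, other moments and mutual information. Three longer proofs are in the appendices.

## II. Cauchy Noise as Privacy Filter

In this section $Z_\gamma=Y+\gamma C$, where $C$ has density $\phi(z)=1/(\pi(1+z^2))$.

### A. A sharp MMSE lower bound

Let $\Psi(\lambda):=(1-\lambda)^{-2}-1$ on $[0,1]$, with $\Psi(1)=\infty$. This function is increasing and convex, and it satisfies $\Psi(0)=0$ and $\Psi(\lambda)\ge2\lambda$.

**Theorem 1.** *Let $\gamma>0$ and $\rho:=\rho_m(X;Y)>0$. If $f_1(X),\dots,f_k(X)\in L^2$ are non-constant and uncorrelated, then*
$$\sum_{i=1}^k\Psi\left(\frac{\eta^2_{Z_\gamma}(f_i(X))}{\rho^2}\right)\le\frac{\sigma^2}{\gamma^2}.\tag{2}$$
*In particular,*
$$\rho_m^2(X;Z_\gamma)\le\rho_m^2(X;Y)\left(1-\frac{\gamma}{\sqrt{\gamma^2+\sigma^2}}\right).\tag{3}$$
*Equality holds in (3) whenever $Y$ takes two values.*

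The proof has two parts: a matrix formula for the MMSE, and a trace inequality.

**Lemma 1.** *Let $Y$ be centered and take finitely many values. Let $\mathcal H$ be the space of centered functions of $Y$, with $\langle f,h\rangle=\mathbb E[fh]$. Define symmetric operators on $\mathcal H$ by*
$$Bh=Yh-\mathbb E[Yh],\qquad Qh=\gamma^2h+\mathbb E[Yh]\,Y.$$
*Then $\mathsf{mmse}(f|Z_\gamma)=\gamma\langle f,Mf\rangle$ for all $f\in\mathcal H$, where*
$$M=\frac1\pi\int_{\mathbb R}\big((z-B)^2+Q\big)^{-1}dz.\tag{4}$$

*Proof.* Put $w_z=(z-Y)^2+\gamma^2$. Optimizing the estimate separately at each output gives
$$\mathsf{mmse}(f|Z_\gamma)=\frac\gamma\pi\int_{\mathbb R}\min_{c\in\mathbb R}\mathbb E\left[\frac{(f-c)^2}{w_z}\right]dz.$$
We have $(f-c)^2/w_z\ge2(f-c)h-w_zh^2$, with equality at $h=(f-c)/w_z$. For the minimizing $c$, this $h$ is centered. Hence
$$\min_c\mathbb E\left[\frac{(f-c)^2}{w_z}\right]=\max_{h\in\mathcal H}\big\{2\langle f,h\rangle-\mathbb E[w_zh^2]\big\}.$$
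For $h\in\mathcal H$, the two terms of $(z-Y)h=(z-B)h-\mathbb E[Yh]$ are orthogonal. Therefore $\mathbb E[w_zh^2]=\langle h,((z-B)^2+Q)h\rangle$, and the maximum equals $\langle f,((z-B)^2+Q)^{-1}f\rangle$. ∎

**Lemma 2.** *For any Hermitian matrix $B$ and positive definite matrix $Q$, the matrix $M$ in (4) satisfies $\operatorname{tr}M^{-2}\le\operatorname{tr}Q$.*

*Proof.* We first find a positive definite $S$ with
$$S^2+\mathrm i(BS-SB)=Q.\tag{5}$$
This is an algebraic Riccati equation, and its solvability is classical [7]. For completeness, consider the flow on Hermitian matrices
$$S'=D:=Q-S^2-\mathrm i(BS-SB),\qquad S(0)=0.$$
Differentiating gives $D'=-(S+\mathrm iB)D-D(S+\mathrm iB)^*$. Thus $D=GQG^*\succ0$, where $G'=-(S+\mathrm iB)G$ and $G(0)=I$. So $S(t)$ increases. It is also bounded, because $\operatorname{tr}Q-\operatorname{tr}S^2=\operatorname{tr}D>0$. It therefore converges to a positive definite solution of (5).

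Set $T=B+\mathrm iS$ and $R(z)=(z-T)^{-1}$. By (5), $(z-B)^2+Q=(z-T)^*(z-T)$ for real $z$. Hence $M=\pi^{-1}\int RR^*dz$.

The eigenvalues of $T$ lie in the open upper half-plane, and $R(z)=z^{-1}I+O(|z|^{-2})$. Moving the contour to the lower semicircle shows that $\int_{-r}^rR\,dz\to\mathrm i\pi I$ as $r\to\infty$. Integrating the identity $TRR^*-RR^*T^*=R-R^*$ now gives
$$BM-MB+\mathrm i(SM+MS)=2\mathrm iI.$$
Let $(e_j)$ be an orthonormal eigenbasis of $M$, with eigenvalues $m_j$. The diagonal entries of the last identity read $m_j\langle e_j,Se_j\rangle=1$. Consequently
$$\operatorname{tr}M^{-2}=\sum_j\langle e_j,Se_j\rangle^2\le\operatorname{tr}S^2=\operatorname{tr}Q,$$
where the last step takes the trace of (5). ∎

*Proof of Theorem 1.* We may assume that $Y$ is centered and that the variables $U_i=f_i(X)$ are centered and orthonormal.

First let $Y$ take $n+1$ values. Write the eigenvalues of $\gamma M$ as $1-\lambda_j$, with real orthonormal eigenvectors $e_j\in\mathcal H$. By Lemma 1, $0\le\lambda_j<1$. These are the principal inertia components [3] of $(Y,Z_\gamma)$. Since $\operatorname{tr}Q=n\gamma^2+\sigma^2$, Lemma 2 gives
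$$\sum_{j=1}^n\Psi(\lambda_j)\le\sigma^2/\gamma^2.$$
Put $a_{ij}=\mathbb E[U_ie_j]^2/\rho^2$. Conditioning first on $Y$ shows that $\eta_{Z_\gamma}^2(U_i)/\rho^2=\sum_ja_{ij}\lambda_j$. By Bessel's inequality,
$$\sum_ja_{ij}\le\frac{\|\mathbb E[U_i|Y]\|_2^2}{\rho^2}\le1,\qquad\sum_ia_{ij}\le\frac{\|\mathbb E[e_j|X]\|_2^2}{\rho^2}\le1.$$
Convexity and $\Psi(0)=0$ bound the left side of (2) by $\sum_{i,j}a_{ij}\Psi(\lambda_j)\le\sum_j\Psi(\lambda_j)$. This proves (2), using only that $\rho\ge\rho_m(X;Y)$.

For general $Y$, choose finitely valued functions $Y_n$ of $Y$ that converge to $Y$ in $L^2$. Then $\rho_m(X;Y_n)\le\rho$. Moreover,
$$\eta_Z^2(U_i)=\sup_g\mathbb E\big[2U_ig(Z)-g(Z)^2\big],$$
with $g$ ranging over bounded continuous functions. Hence $\eta^2_{Y+\gamma C}(U_i)\le\liminf_n\eta^2_{Y_n+\gamma C}(U_i)$, and (2) passes to the limit.

Taking $k=1$ gives (3). If $Y$ takes two values, then $\mathcal H$ is one-dimensional, $M=(\gamma^2+\sigma^2)^{-1/2}$, and $\rho_m^2(X;Z_\gamma)=\rho^2\lambda_1$. This is equality in (3). ∎

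The next example shows that the whole boundary of the region (2) can be approached.

*Example 1.* Let $X=Y$ and, by scaling, $\gamma=1$. Fix $\lambda_1,\dots,\lambda_k\in(0,1)$ and put $v_i=\Psi(\lambda_i)$. For large $a$, let $Y=ia$ with probability $q_i=v_i/(ia)^2$, for $1\le i\le k$, and let $Y=0$ otherwise. Then $\mathsf{var}(Y)\le\sum_iv_i$.

The variables $V_i=\mathbf 1\{Y=ia\}/\sqrt{q_i}$ are orthonormal. As $a\to\infty$, the density of $Z=Y+C$ satisfies $p_Z(ia+u)/q_i\to\phi(u)+1/(\pi v_i)$. By dominated convergence, with dominating function $\phi$,
$$\|\mathbb E[V_i|Z]\|_2^2=\int\frac{q_i\phi(u)^2}{p_Z(ia+u)}du\ \longrightarrow\ \frac1\pi\int\frac{v_i\,du}{(1+u^2)(1+v_i+u^2)}=\lambda_i.$$
The means of the $V_i$ tend to zero, so centering and orthonormalizing changes them by $o(1)$ in $L^2$. This gives uncorrelated functions whose squared correlation ratios tend to $\lambda_1,\dots,\lambda_k$.

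### B. Utility in the high privacy regime

The right side of (3) is at most $\rho^2\sigma^2/(2\gamma^2)$. Thus $\gamma=\rho\sigma/\sqrt{2\varepsilon}$ always gives $\varepsilon$-strong estimation privacy. Theorem 1 also determines the utility to first order.

**Theorem 2.** *For every $(X,Y)$ with $0<\mathsf{var}(Y)<\infty$, and with the convention $1/0=\infty$,*
$$\lim_{\varepsilon\downarrow0}\frac{1-\mathsf{sENSR}^C_\varepsilon(X;Y)}{\varepsilon}=\frac1{\eta_X^2(Y)}\ge\frac1{\rho_m^2(X;Y)}.$$

*Proof.* Let $\mathbb EY=0$ and $\sigma=1$. For a centered $h\in L^2(P_Y)$, put $T_\gamma h=\sqrt2\,\gamma\,\mathbb E[h|Z_\gamma]$. Apply Theorem 1 with $X=Y$ and use $\Psi(\lambda)\ge2\lambda$. This gives $\|T_\gamma Y\|_2\le1$ and, for every centered unit vector $h\perp Y$,
$$\|T_\gamma Y\|_2^2+\|T_\gamma h\|_2^2\le1.\tag{6}$$
Let $g(z)=z/(1+z^2)$. Then $\mathbb Eg(C+t)=t/(4+t^2)$ and $\mathbb Eg(C)^2=1/8$. By Cauchy–Schwarz and dominated convergence,
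$$\|T_\gamma Y\|_2^2\ge\frac{2\big(\mathbb E[Y^2/(4+Y^2/\gamma^2)]\big)^2}{\mathbb E\,g(C+Y/\gamma)^2}\longrightarrow1\qquad(\gamma\to\infty).$$
With (6), this shows that $\|T_\gamma h\|_2=|\mathbb E[hY]|+o(1)$, uniformly over centered $h$ with $\|h\|_2\le1$. Take $h=\mathbb E[f(X)|Y]$ and maximize over centered $f(X)$ of unit variance. We obtain
$$2\gamma^2\rho_m^2(X;Z_\gamma)\to\eta_X^2(Y),\qquad2\gamma^2\eta^2_{Z_\gamma}(Y)\to1.$$

Independent Cauchy scales add, so $\rho_m^2(X;Z_\gamma)$ and $\eta^2_{Z_\gamma}(Y)$ are non-increasing in $\gamma$. Now fix $c>0$ and set $\gamma^2=c/(2\varepsilon)$. Then $\eta_{Z_\gamma}^2(Y)=(1+o(1))\varepsilon/c$. For small $\varepsilon$, this scale is feasible if $c>\eta_X^2(Y)$. If $c<\eta_X^2(Y)$, neither it nor any smaller scale is feasible. The limit follows. ∎

*Remark 1.* For jointly Gaussian $(X,Y)$ with $\rho>0$, every filter satisfies $\eta_Z^2(X)=\rho^2\eta_Z^2(Y)$. No filter can then beat the right side of (1), so Cauchy noise is first-order optimal on this source. The limit in Theorem 2 is for a fixed source, and we do not claim that it is uniform.

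## III. Lower Bounds for General Additive Noise

### A. Noise with finite mean

Alice may know the source and choose $\gamma$ accordingly. The next theorem shows that this freedom does not help if the noise is integrable.

**Theorem 3.** *Let $\mathbb E|N|<\infty$ and $\rho\in(0,1]$. There is a real pair $(X,Y)$, with a bounded joint density and finite variances, such that*
$$\rho_m(X;Y+\gamma N)=\rho_m(X;Y)=\rho\qquad\text{for every }\gamma\ge0.$$

*Proof.* See Appendix A. ∎

For this source no scale is feasible when $\varepsilon<\rho^2$, which disproves (1). The gap in the proof of [1, Lemma 4] is in its last step, where the bound $\mathsf{mmse}(Y|Z)\ge(1-\rho_m^2(Y;Z))\mathsf{var}(Y)$ is used as an equality.

*Remark 2.* Bound (1) also fails for bounded sources. Let $N$ be Gaussian and $0<\varepsilon<\rho^2$. Feasible scales exist for bounded $Y$, because $\rho_m^2(Y;Z_\gamma)$ is at most the Dobrushin coefficient of the channel on the support of $Y$ (see [12]), which vanishes as $\gamma\to\infty$.

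Let $W=t$ with probability $t^{-3}$ and $W=0$ otherwise. Build $X$ and $Y=W+U$ from $W$ as in Appendix A. For fixed $\gamma$, the events $\{Z_\gamma>t/2\}$ and $\{W=t\}$ differ with probability $o(t^{-3})$. So for large $t$ all feasible scales exceed $\gamma$. At those scales,
$$\sqrt{\mathsf{var}(\mathbb E[Y|Z])}\le\sqrt{\mathsf{var}(\mathbb E[U|U+\gamma N])}+t^{-1/2},$$
while $\mathsf{var}(Y)\ge1/12$. Letting $t\to\infty$ and then $\gamma\to\infty$ shows that $\mathsf{sENSR}^N_\varepsilon(X;Y)\to1$.

For heavy-tailed noises other than Cauchy, a weaker form of (3) is available.

**Proposition 1.** *If $\kappa:=\sup_{t\ne0}\chi^2(P_{N+t}\|P_N)/t^2$ is finite, then for $\gamma>0$,*
$$\rho_m^2(Y;Y+\gamma N)\le\frac{\kappa\sigma^2}{\gamma^2+\kappa\sigma^2}.$$

*Proof.* Let $\gamma=1$ and $\mathbb EY=0$. For bounded $g$, let $u(y)$ and $v(y)$ be the mean and variance of $g(y+N)$. The Chapman–Robbins inequality [5], applied in both directions, gives
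$$(u(y)-u(y'))^2\le\kappa(y-y')^2\min\{v(y),v(y')\}.$$
For an independent copy $Y'$ of $Y$ and any Borel set $A$,
$$\tfrac12\mathbb E[(Y-Y')^2;\,Y,Y'\in A]=P_Y(A)\,\mathbb E[Y^2;Y\in A]-\mathbb E[Y;Y\in A]^2\le\sigma^2P_Y(A).$$
Integrating over the level sets $A=\{v>s\}$ yields $\mathsf{var}(u(Y))\le\kappa\sigma^2\,\mathbb Ev(Y)$. The claim follows because $\mathsf{var}(g(Y+N))=\mathsf{var}(u(Y))+\mathbb Ev(Y)$. ∎

**Corollary 1.** *Let $N$ be symmetric $\alpha$-stable, with $0<\alpha\le2$. Then $\rho_m(Y;Y+\gamma N)\to0$ as $\gamma\to\infty$ for every finite-variance $Y$ if and only if $\alpha\le1$.*

*Proof.* Theorem 3 covers $\alpha>1$ and Theorem 1 covers $\alpha=1$. For $\alpha<1$, the density $\varphi$ is positive and smooth. Away from zero it equals $|z|^{-1}F(|z|^{-\alpha})$, with $F$ entire, $F(0)=0$ and $F'(0)>0$ [14, Ch. 2]. So $\varphi(z)\asymp(1+|z|)^{-1-\alpha}$ and $\varphi'/\varphi$ is bounded. Hence $\chi^2(P_{N+t}\|P_N)$ is $O(t^2)$ for $|t|\le1$ and $O(|t|^{1+\alpha})$ for $|t|>1$. Proposition 1 applies. ∎

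### B. The least amount of noise

Call $N$ *$(\varepsilon,\sigma)$-universal* if $\rho_m^2(Y;Y+N)\le\varepsilon$ for every $Y$ of variance at most $\sigma^2$. For $\varepsilon<1$, Theorem 3 and scaling show that such a noise has $\mathbb E|N|=\infty$. Its size must therefore be measured robustly.

**Definition 1.** The *spread* of $N$ is
$$\mathsf{sp}(N):=\inf\left\{s>0:\ \mathbb E\frac{s^2}{s^2+N^2}\ge\frac12\right\}.$$

This is the population version of the Cauchy maximum likelihood estimate of scale (see [8]). It satisfies $\mathsf{sp}(\gamma C)=\gamma$.

**Theorem 4.** *For $0<\varepsilon\le1/400$, every $(\varepsilon,\sigma)$-universal noise satisfies*
$$\mathsf{sp}(N)\ge\frac{\sigma}{\sqrt{2\varepsilon}}-5\sigma.$$
*Cauchy noise of spread $\sigma/\sqrt{2\varepsilon}$ is $(\varepsilon,\sigma)$-universal.*

*Proof.* The second claim follows from (3). The first is proved in Appendix B. ∎

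The noise in Theorem 4 may depend on $\varepsilon$, and it need not be symmetric or have a density.

## IV. Vector Data, General Moments and Mutual Information

For $d\ge1$ and $p>0$, let $\mathcal P_{d,p}$ be the class of non-constant random vectors in $\mathbb R^d$ with $\mathbb E|Y|^p\le1$. Define
$$s^*(Y;Z):=\sup\frac{I(X;Z)}{I(X;Y)},$$
where the supremum is over Markov chains $X-Y-Z$ with $0<I(X;Y)<\infty$.

**Theorem 5.** *With the infima taken over all noise distributions on $\mathbb R^d$,*
$$\inf_N\sup_{Y\in\mathcal P_{d,p}}\rho_m^2(Y;Y+N)=\begin{cases}0,&p>d,\\1,&p\le d,\end{cases}$$
*and*
$$\inf_N\sup_{Y\in\mathcal P_{d,p}}s^*(Y;Y+N)=\min\left\{1,\frac dp\right\}.$$

*Proof.* The upper bounds are trivial for $p\le d$ and are proved in Appendix C for $p>d$.

For the lower bounds, fix $N$ and a ball $\mathcal B$ with $b:=\Pr(N\in\mathcal B)>0$. The function $q(a)=\Pr(N\in a+\mathcal B)$ is integrable on $\mathbb R^d$. Hence $|a|^dq(a)\to0$ along some sequence with $|a|\to\infty$.

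Let $Y=a$ with probability $\theta=|a|^{-p}$ and $Y=0$ otherwise. Put $Z=Y+N$ and $F=\{Z\in a+\mathcal B\}$. Then
$$\Pr(F|Y=a)=b,\qquad\Pr(F)=\theta b+(1-\theta)q(a).$$
If $p\le d$, then $q(a)=o(\theta)$. The squared correlation of $\mathbf 1_F$ and $\mathbf 1\{Y=a\}$ therefore tends to $b$.

For any $p$, we eventually have $\Pr(F)\le2|a|^{-\min\{p,d\}}$. By data processing,
$$I(Y;Z)\ge\theta D(P_{Z|Y=a}\|P_Z)\ge\theta\left(b\log\frac1{\Pr(F)}-\log2\right).$$
Also $H(Y)\le\theta\log(e/\theta)$. Taking $X=Y$ gives $\liminf s^*(Y;Z)\ge b\min\{1,d/p\}$. Finally, enlarge $\mathcal B$ so that $b\to1$. ∎

*Remark 3.* Take $p=2$. In dimension two or more, no fixed additive noise gives a uniform guarantee such as (3). In dimension one, for every $\delta>0$ there is a noise with
$$I(X;Y+N)\le\left(\tfrac12+\delta\right)I(X;Y)\quad\text{whenever }\mathbb EY^2\le1.$$
For this noise, the nonlinear inequality of [4] improves to a linear one. No noise achieves a factor below $1/2$.

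## Appendix A: Proof of Theorem 3

We first find a small set of locations such that, at each scale in a given range, the noise rarely comes near at least one of them.

**Lemma 3.** *Let $\mathbb E|N|<\infty$, $j\ge1$ and $R,\delta>0$. There are arbitrarily large $t$ for which the following holds with $k=\lceil4\log t\rceil$. Some set $A\subset[t,2t]$ of $k$ points, pairwise more than $\sqrt t$ apart, satisfies*
$$\min_{a\in A}\Pr(|\gamma N-a|\le R)\le\frac{\delta}{kt^2}\qquad\text{for all }\gamma\in[0,j].$$

*Proof.* The function $\tau(t)=\Pr(|N|\ge t/(2j))$ is integrable. Hence $\tau(t)\,t\log t\to0$ along some sequence $t\to\infty$. Take a large $t$ in this sequence.

Fix $\gamma'\in[0,j]$, and let $a$ be uniform on $[t,2t]$. The quantity $q_{\gamma'}(a)=\Pr(|\gamma'N-a|\le R+1)$ has mean at most $\theta:=2(R+1)\tau(t)/t$. Choose $k$ such points independently. By Markov's inequality, all of them have $q_{\gamma'}(a)>e\theta$ with probability at most $e^{-k}\le t^{-4}$.

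There are at most $jt^3+1$ multiples of $t^{-3}$ in $[0,j]$. Some two of the chosen points are within $\sqrt t$ with probability at most $k^2/\sqrt t$. By the union bound, there is a separated set $A$ with $\min_{a\in A}q_{\gamma'}(a)\le e\theta$ for all these multiples $\gamma'$.

Round a given $\gamma\in[0,j]$ down to such a multiple. This moves $\gamma N$ by at most one unless $|N|>t^3$. The minimum in the lemma is therefore at most $e\theta+\mathbb E|N|/t^3$, which is $o(1/(kt^2))$ along our sequence. ∎

*The source.* Let $t_0=1$ and $L_j=1+j^2\mathbb E|N|$. For $j=1,2,\dots$, apply Lemma 3 with $R=L_j+2t_{j-1}+1$ and $\delta=2^{-j}/j$. Call the results $t_j,k_j,A_j$, and put $q_j=2^{-j}/(k_jt_j^2)$. Choose $t_j$ so large that
$$t_j>2t_{j-1}+1,\qquad k_j\Pr\big(j|N|\ge\sqrt{t_j}-L_j-1\big)\le\frac1j,$$
and, for $j\ge2$, so that $t_j^{-2}\le q_{j-1}/j$.

Let $W$ have mass $q_j$ at each point of $A_j$, and its remaining mass at zero. Then $\mathbb EW^2\le\sum_j4k_jq_jt_j^2=4$. Let $W'$ equal $W$ with probability $\rho$, and an independent copy of $W$ otherwise. With $U,U'$ independent and uniform on $[0,1]$, set
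$$X=W'+U',\qquad Y=W+U.$$
The atoms of $W$ are more than one apart. Hence the joint density is at most one, and $X$ determines $W'$.

For centered $f(X)$ we have $\mathbb E[f(X)|Y]=\rho\bar f(W)$, where $\bar f(w)=\mathbb Ef(w+U')$. For centered $h(W)$ we have $\mathbb E[h(W')|Z_\gamma]=\rho\,\mathbb E[h(W)|Z_\gamma]$. Thus
$$\rho\,\rho_m(W;Z_\gamma)\le\rho_m(X;Z_\gamma)\le\rho_m(X;Y)\le\rho.$$
It remains to show that $\rho_m(W;Z_\gamma)=1$.

*A rare event that Bob can detect.* Fix $\gamma$ and take $j\ge\gamma$. Let $a\in A_j$ attain the minimum in Lemma 3. Put $E=\{W=a\}$ and $F=\{|Z_\gamma-a|\le L_j\}$. Markov's inequality gives $\Pr(E\setminus F)\le q_j/j$. The event $F\setminus E$ can occur in three ways.

- If $W\le2t_{j-1}$, it requires $|\gamma N-a|\le R$. By Lemma 3, this has probability at most $q_j/j$.
- If $W\in A_j\setminus\{a\}$, it requires $j|N|\ge\sqrt{t_j}-L_j-1$. By independence, this contributes at most $q_j/j$.
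- If $W\in A_l$ for some $l>j$, it contributes at most $\sum_{l>j}2^{-l}t_l^{-2}\le t_{j+1}^{-2}\le q_j/j$.

So $\Pr(E\triangle F)\le4\Pr(E)/j$, while $\Pr(E)\to0$. The correlation of $\mathbf 1_E$ and $\mathbf 1_F$ therefore tends to one as $j\to\infty$. ∎

## Appendix B: Proof of Theorem 4

We test the noise on all two-valued sources of variance $\sigma^2$. We then average the resulting inequalities with a weight chosen to produce the expectation in Definition 1.

Let $x=1/\sqrt{2\varepsilon}-5$, so that $x>9$. Suppose that a universal $N$ has $\mathsf{sp}(N)<\sigma x$. Rescale so that $\sigma x=1$, and put $w(z)=1+z^2$. Then
$$\sigma<\frac19,\qquad m:=\mathbb E\frac1{w(N)}\ge\frac12,\qquad c:=\frac{\varepsilon}{\sigma^2}=\frac1{2(1+5\sigma)^2}.$$

*Test functions.* We use the Cauchy likelihood ratio, a choice suggested by the known identity $\chi^2(P_{C+t}\|P_C)=t^2/2$ (see [9]). Define
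$$g_t(z)=\frac{w(z)}{w(z-t)}-1,\qquad H_t(z)=2\big(g_t(z+t)-g_t(z)\big)-g_t(z)^2.$$
Since $w(z)-w(z-t)=t^2+2t(z-t)$, we have $|g_t|\le|t|+t^2$.

For $|t|\ge2\sigma$, choose $q\le1/2$ with $q(1-q)t^2=\sigma^2$. Then $q\le2\sigma^2/t^2$. Apply universality to the source that equals $t$ with probability $q$ and zero otherwise. The inequality $\mathsf{var}(\mathbb E[g_t(Z)|Y])\le\varepsilon\,\mathbb Eg_t(Z)^2$ gives
$$\big(\mathbb E[g_t(N+t)-g_t(N)]\big)^2\le ct^2\big(\mathbb Eg_t(N)^2+2\sigma^2(1+|t|)^2\big).$$
By the arithmetic–geometric mean inequality,
$$\mathbb EH_t(N)\le ct^2+2\sigma^2(1+|t|)^2\qquad(|t|\ge2\sigma).\tag{7}$$

Write $\mathsf D_th(z)=\frac12(h(z+t)+h(z-t))-h(z)$. Expanding the definitions gives, for all $t$,
$$\bar H_t:=\frac{H_t+H_{-t}}2=\frac{2t^2}{w}-w^2\,\mathsf D_t(w^{-2})\le\frac{4t^2}w.\tag{8}$$
The inequality uses $\mathsf D_tw=t^2$ and the convexity of $s\mapsto s^{-2}$.

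*The weight.* For $t>0$, let
$$\nu(t)=\frac2\pi\int_0^\infty\frac{u^3e^{-ut}}{1+u^2}\,du\le\frac2{\pi t^2}.$$
Integrating first in $t$, we find $\int_0^\infty t^2\nu(t)\,dt=2$ and, for $\xi\ge0$,
$$\int_0^\infty(1-\cos t\xi)\,\nu(t)\,dt=\frac2\pi\int_0^\infty\frac{u^2\xi^2\,du}{(1+u^2)(\xi^2+u^2)}=\frac{\xi^2}{1+\xi}.$$
We also have
$$\frac1{w(z)}=\int_0^\infty e^{-\xi}\cos z\xi\,d\xi,\qquad\frac1{w(z)^2}=\frac12\int_0^\infty(1+\xi)e^{-\xi}\cos z\xi\,d\xi.$$
The operator $\mathsf D_t$ multiplies $\cos z\xi$ by $\cos t\xi-1$. Hence
$$\int_0^\infty\mathsf D_t(w^{-2})\,\nu(t)\,dt=\tfrac12(w^{-1})''=3w^{-2}-4w^{-3},$$
and so
$$\int_0^\infty\bar H_t\,\nu(t)\,dt=\frac8w-3.\tag{9}$$

*Conclusion.* Evaluate (9) at $N$ and take expectations. The integrals may be exchanged by Tonelli's theorem, applied to $4t^2/w-\bar H_t\ge0$. Use (8) for $t<2\sigma$. For $t\ge2\sigma$, use (7) and $(1+t)^2\le2+2t^2$. This gives
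$$8m-3\le\frac{16m\sigma}\pi+2c+4\sigma^2\left(\frac1{\pi\sigma}+2\right).$$
Since $m\ge1/2$ and $16\sigma/\pi<8$, it follows that $1\le2c+4\sigma+8\sigma^2$. Substituting the value of $c$, we obtain
$$1\ge(1+5\sigma)^2(1-4\sigma-8\sigma^2)=1+\sigma(6-23\sigma-180\sigma^2-200\sigma^3).$$
The last bracket is positive for $\sigma<1/9$, which is a contradiction. ∎

## Appendix C: Upper Bounds in Theorem 5

**Lemma 4.** *For each $r>1$ there is a $\delta>0$ with the following property. Suppose that $P_{YZ}$ has a density $L$ with respect to $P_Y\times P_Z$, and that some function $K\ge1$ satisfies*
$$K(y)^{-1}\le L(y,z)\le K(y),\qquad\mathbb EK(Y)^r\le1+\delta.$$
*Then $s^*(Y;Z)\le1/r$.*

*Proof.* Let $G$ be bounded with $\mathbb Ee^{G(Z)}=1$, and put $u(y)=\mathbb E[G(Z)|Y=y]$. It suffices to prove
$$\mathbb Ee^{ru(Y)}\le1.\tag{10}$$
Indeed, the variational formula for relative entropy then gives $r\,\mathbb E_{Q_Z}G\le D(Q_Y\|P_Y)$ for every input law $Q_Y$ with output law $Q_Z$. Maximizing over $G$ gives $rD(Q_Z\|P_Z)\le D(Q_Y\|P_Y)$. Averaging over $Q_Y=P_{Y|X=x}$ gives the lemma.

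Put $\Phi(s)=e^s-1-s$ and $\Delta=\mathbb E\Phi(G(Z))=-\mathbb EG(Z)\ge0$. Let $v=u+\Delta$, so that $\mathbb Ev(Y)=0$. We have
$$e^u\le K,\qquad\Phi(u)\le K\Delta,\qquad|v|\le(K-1)(\sqrt{2\Delta}+\Delta).\tag{11}$$
The first two bounds follow from Jensen's inequality. The third follows from $v(y)=\int(L(y,z)-1)G(z)\,dP_Z(z)$ and the elementary inequality $|s|\le\sqrt{2\Phi(s)}+\Phi(s)$.

Let $\tau=1/(6r)$ and $A=\{K(Y)>1+\tau\}$. Then
$$\mathbb E[K^r;A]\le\delta':=\frac{\delta}{1-(1+\tau)^{-r}}.$$

Suppose first that $\Delta\ge1$. Outside $A$, (11) gives $u\le-\Delta+3\tau\Delta\le-1/2$. Hence $\mathbb Ee^{ru}\le e^{-1/2}+\delta'$, which is at most one for small $\delta$.

Now suppose that $\Delta<1$. Outside $A$ we have $|rv|\le\sqrt\Delta/2$, and so $\Phi(rv)\le(rv)^2\le\Delta/4$. On $A$, there is a constant $c_r$, depending only on $r$, such that
$$\Phi(r(u+\Delta))\le c_r\big(\Phi(u)+\Phi(u)^r+\Delta^2\big)\le3c_rK^r\Delta.$$
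For the first inequality, note that its left side is $O(u^2+\Delta^2)$ when $|u|\le1$, at most $e^{r(u+1)}$ when $u>1$, and at most $r|u|$ when $u<-1$. In these three ranges, $\Phi(u)$ is comparable to $u^2$, $e^u$ and $|u|$, respectively. The second inequality follows from (11).

Thus $\mathbb E\Phi(rv)\le(1/4+3c_r\delta')\Delta\le r\Delta$ for small $\delta$. Therefore
$$\mathbb Ee^{ru}=e^{-r\Delta}\big(1+\mathbb E\Phi(rv)\big)\le1,$$
which proves (10). ∎

Now fix $d<\beta<p$ and put $r=p/\beta$. Let $N$ have a density $\varphi$ proportional to $(1+|z|/\gamma)^{-\beta}$, and put $\ell(y)=(1+|y|/\gamma)^\beta$. The triangle inequality gives
$$\ell(y)^{-1}\le\frac{\varphi(z-y)}{\varphi(z)}\le\ell(y).$$
By averaging and Jensen's inequality, the density of $Z=Y+N$ satisfies $1/\mathbb E\ell(Y)\le p_Z/\varphi\le\mathbb E\ell(Y)$. Hence $L(y,z)=\varphi(z-y)/p_Z(z)$ obeys the pointwise bounds of Lemma 4 with $K(y)=\ell(y)\,\mathbb E\ell(Y)$. Moreover,
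$$\mathbb EK(Y)^r\le\big(\mathbb E(1+|Y|/\gamma)^p\big)^2\longrightarrow1\qquad(\gamma\to\infty).$$
The convergence is uniform over $\mathcal P_{d,p}$, since for each $\zeta>0$ there is a $c_\zeta$ with $(1+s)^p\le1+\zeta+c_\zeta s^p$ for all $s\ge0$.

For large $\gamma$, Lemma 4 therefore gives $s^*(Y;Z)\le\beta/p$ on the whole class. Letting $\beta\downarrow d$ proves the bound for mutual information. Finally, by Cauchy–Schwarz,
$$\rho_m^2(Y;Z)\le\iint(L-1)^2\,dP_Y\,dP_Z\le\mathbb EK(Y)-1,$$
and the right side tends to zero uniformly over $\mathcal P_{d,p}$. ∎
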